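\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\up}[1]{\overrightarrow{#1}}
\newcommand{\down}[1]{\overleftarrow{#1}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Hi}{\mathsf{H}}

\title{A short proof of the structure theorem for two-color single machine schedules using crossing counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of sequencing jobs, each with a process temperature and one of two colors, so that the total temperature change is minimal under a bound on the number of color changes. Leib, Heller and K\"uhn proved that some optimal schedule processes each color in order of increasing temperature, except that its first and last block may be reversed. We give a short proof of this theorem. A schedule is cut wherever all earlier jobs are colder than all later ones, and each piece is regrouped by color. Every temperature level is assigned a number $1$, $2$ or $3$ such that the old schedule crosses it at least that often and the new one at most that often. No exchange argument or induction is needed. The same count yields a shortest path algorithm that runs in time $O(N\log N+\hat{k}N)$ for $N$ jobs and at most $\hat{k}$ color changes.
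\end{abstract}

\section{Introduction}\label{sec:introduction}

When the time needed to prepare a machine for a job depends on the preceding job, sequencing becomes a problem of traveling salesman type (cf.\ \cite{allahverdi1999}). Efficient exact algorithms then rely on special structure in the setup times. The classical example is due to Gilmore and Gomory \cite{gilmore1964}, whose machine is described by a single real state, such as its temperature.

The problem treated here comes from the calendering of rubber flooring. Batches pass through heated rollers one at a time. A change of temperature between two batches costs time and energy, and a change between bright and dark material requires cleaning. Leib, Finhold and Heller \cite{leib2023} gave a heuristic for the resulting bicriteria problem. Leib, Heller and K\"uhn \cite{leib2025} then solved it in polynomial time by means of a structure theorem for optimal schedules. Their proof, the only one we know of, consists of three exchange procedures, each applied repeatedly. The first sorts the monochromatic blocks, the second removes overlaps between them, and the third swaps and merges blocks that are out of order. An auxiliary inequality, checked in six cases, settles the direction of the inner blocks.

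This paper makes two contributions. The main one is a proof of the full structure theorem by a single rearrangement, whose cost is controlled by counting how often each temperature level is crossed. The second is a by-product: a search graph with $O(\hat{k}N)$ nodes, where that of \cite{leib2025} has $O(\hat{k}N^2)$. Our tools are standard. Accounting for a route on a line interval by interval is common in sequencing and routing (cf.\ \cite{gilmore1964, atallah1988, anily1999}), and our cuts are those of the usual decomposition of a permutation into indecomposable parts (cf.\ \cite{comtet1974}). From \cite{leib2025} we take the notation, the remark that deleting jobs creates no additional color changes, and the idea of using one graph layer per color change. No result of these works is assumed.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:theory} proves the theorem, Section~\ref{sec:algorithm} derives the algorithm, and Section~\ref{sec:outlook} comments on more than two colors.

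\section{Problem Description}\label{sec:problem}

Let $P$ be a set of $N\geq 1$ \emph{jobs}. A job $p$ has a real \emph{process temperature} $t(p)$ and a \emph{color} $c(p)\in\{0,1\}$. As in \cite{leib2025}, jobs of the same color have distinct temperatures, while jobs of different colors may share one. The \emph{number of color changes} and the \emph{total temperature change} of a sequence of jobs are
\begin{align*}
C(p_1,\ldots,p_r)&:=\sum_{i=1}^{r-1}|c(p_{i+1})-c(p_i)|,\\
T(p_1,\ldots,p_r)&:=\sum_{i=1}^{r-1}|t(p_{i+1})-t(p_i)|.
\end{align*}
By the triangle inequality, passing to a subsequence does not increase $C$. A \emph{schedule} is an ordering of all of $P$.

\medskip
\noindent\textbf{(P)} For a given integer $\hat{k}$, minimize $T(S)$ over all schedules $S$ with $C(S)\leq\hat{k}$.
\medskip

We assume that (P) is feasible, as it always is for $\hat{k}\geq 1$. The formulation in \cite{leib2025} also bounds $\hat{k}$ from above, which we do not need.

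The maximal monochromatic runs of a schedule are its \emph{blocks}. For a set or sequence $X$ of jobs, $\tmin(X)$ and $\tmax(X)$ are its lowest and highest temperature. If $X$ is monochromatic, $\up{X}$ and $\down{X}$ list it by increasing and by decreasing temperature, respectively. The notation is collected in a glossary after the references.

\section{Theoretical Results}\label{sec:theory}

Our aim in this section is the following result.

\begin{theorem}[Leib, Heller and K\"uhn {\cite[Theorem 3.1]{leib2025}}]\label{thm:main}
Problem \textup{(P)} has an optimal schedule whose blocks $B_1,\ldots,B_{k+1}$, where $k\leq\hat{k}$, satisfy:
\begin{enumerate}[leftmargin=1.1cm, label=\alph*)]
\item The temperature is strictly monotone along every block, and strictly increasing along each of $B_2,\ldots,B_k$.
\item If $r<s$ and $B_r$, $B_s$ have the same color, then $\tmax(B_r)<\tmin(B_s)$.
\end{enumerate}
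\end{theorem}

Let $\tau_1<\dots<\tau_n$ be the distinct temperatures in $P$. We call an interval $g=(\tau_j,\tau_{j+1})$ a \emph{gap} and write $|g|$ for its length. The \emph{word} of a schedule $S$ at $g$ is obtained by writing $\Lo$ for each job below $g$ and $\Hi$ for each job above $g$. Let $x_g(S)$ be the number of changes of letter in this word, that is, the number of times $S$ crosses $g$. The temperature difference of two jobs is the total length of the gaps between them, so
\begin{equation}\label{eq:crossings}
T(S)=\sum_g x_g(S)\,|g|.
\end{equation}

A \emph{band partition} is a partition of $P$ into nonempty sets $Q_1,\ldots,Q_m$, the \emph{bands}, with $\tmax(Q_i)<\tmin(Q_{i+1})$ for all $i<m$. A gap lies \emph{inside} a band if that band has jobs on both sides of it. Every gap lies either between two consecutive bands or inside exactly one band, and we put
\[
w_g:=\begin{cases}
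1&\text{if $g$ lies between two consecutive bands,}\\
2&\text{if $g$ lies inside $Q_1$ or $Q_m$,}\\
3&\text{if $g$ lies inside some $Q_i$ with $1<i<m$.}
\end{cases}
\]
The next two lemmas show that $w_g$ is a lower bound on the crossings of a given schedule and an upper bound on the crossings of its rearrangement.

\begin{lemma}\label{lem:lower}
Let $S$ be a schedule whose first job is not hotter than its last. Cut $S$ between two consecutive jobs whenever all jobs before the cut are strictly colder than all jobs after it. Then the pieces form a band partition, and $x_g(S)\geq w_g$ for every gap $g$.
\end{lemma}

\begin{proof}
The pieces are bands by the choice of the cuts. The word at $g$ contains both letters, so $x_g(S)\geq 1$. If $x_g(S)=1$, the word is $\Lo\cdots\Lo\Hi\cdots\Hi$, because the first job is not hotter than the last. In that case $S$ was cut after the last $\Lo$, and $g$ lies inside no band. Hence $x_g(S)\geq 2$ for every gap inside a band. If that band is neither the first nor the last, the word begins with $\Lo$ and ends with $\Hi$. Then $x_g(S)$ is odd, and therefore at least $3$.
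\end{proof}

Now let any band partition be given, together with a \emph{leading color} for each band. Let $X_i$ consist of the jobs of $Q_i$ that have its leading color, and let $Y_i:=Q_i\setminus X_i$. One of these two sets may be empty. Form the schedule
\begin{equation}\label{eq:sweep}
(\up{X_1},\up{Y_1},\up{X_2},\up{Y_2},\ldots,\up{X_m},\up{Y_m}).
\end{equation}
Reverse $X_1$ if $Q_1$ contains both colors, and reverse $Y_m$ if $m>1$ and $Q_m$ contains both colors. We call the result the \emph{sweep} of the bands.

\begin{lemma}\label{lem:upper}
A sweep $S'$ has properties a) and b), and $x_g(S')\leq w_g$ for every gap $g$.
\end{lemma}

\begin{proof}
The schedule \eqref{eq:sweep} lists each color in increasing order, so it satisfies a) and b). A set that we reverse is the whole first block or the whole last block. Thus $S'$ satisfies a) and b) as well.

A gap between two bands, or inside a monochromatic band, is crossed once. Let $g$ lie inside a band $Q_i$ that contains both colors. Earlier bands contribute only $\Lo$ to the word at $g$, and later bands only $\Hi$. An increasing sequence reads $\Lo^*\Hi^*$ and a decreasing one reads $\Hi^*\Lo^*$, where a star means zero or more repetitions. With the contributions of $X_i$ and $Y_i$ in parentheses, the word therefore has the form
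\[
\begin{array}{r@{\,}c@{\,}l@{\qquad}l}
     &(\Hi^*\Lo^*)(\Lo^*\Hi^*)&\Hi^* &\text{if } i=1,\\[2pt]
\Lo^*&(\Lo^*\Hi^*)(\Lo^*\Hi^*)&\Hi^* &\text{if } 1<i<m,\\[2pt]
\Lo^*&(\Lo^*\Hi^*)(\Hi^*\Lo^*)&      &\text{if } 1<i=m.
\end{array}
\]
These words change letter at most $2$, $3$ and $2$ times, respectively.
\end{proof}

It remains to choose the leading colors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be optimal. Reversal preserves $T$ and $C$, so we may assume that the first job of $S$ is not hotter than the last. Cut $S$ into bands as in Lemma~\ref{lem:lower}, let each band lead with the color of its first job in $S$, and let $S'$ be the sweep. The lemmas give $x_g(S')\leq w_g\leq x_g(S)$ for all $g$, so $T(S')\leq T(S)$ by \eqref{eq:crossings}.

In each band of $S$, keep only the first job of each color that occurs there. This subsequence has one job from each nonempty set among $X_1,Y_1,\ldots,X_m,Y_m$, in that order, so it has exactly $C(S')$ color changes. Hence $C(S')\leq C(S)\leq\hat{k}$. Thus $S'$ is optimal, and it satisfies a) and b) by Lemma~\ref{lem:upper}.
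\end{proof}

As an illustration, we write a job as its temperature with its color as a subscript and mark the cuts by bars:
\begin{align*}
S&=(2_0,4_1,1_1,3_0\mid 6_1,8_0,5_0,7_1\mid 10_0,12_1,9_1,11_0),\\
S'&=(3_0,2_0,1_1,4_1\mid 6_1,7_1,5_0,8_0\mid 10_0,11_0,12_1,9_1).
\end{align*}
Here $T(S)=27$, $\sum_g w_g|g|=23$ and $T(S')=20$, while the number of color changes drops from $8$ to $3$.

\section{A Shortest Path Algorithm}\label{sec:algorithm}

In \cite{leib2025}, Theorem~\ref{thm:main} leads to a search graph that records separately how many jobs of each color have been processed. With bands, a single temperature index suffices. Since $C(S)<N$ for every schedule, we may assume $\hat{k}\leq N$.

Our graph has the nodes $(j,\ell,c)$ with $0\leq j\leq n$, $0\leq\ell\leq\hat{k}$ and $c\in\{0,1\}$. Such a node means that the temperatures $\tau_1,\ldots,\tau_j$ are finished, $\ell$ color changes have been reserved, and $c$ is the \emph{current color}. There are two kinds of edges.
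\begin{itemize}
\item A \emph{stay edge} $(j-1,\ell,c)\to(j,\ell,c)$ of weight $0$ is present if every job of temperature $\tau_j$ has color $c$.
\item A \emph{switch edge} $(i-1,\ell-1,1-c)\to(j,\ell,c)$ is present for all $1\leq i\leq j\leq n$ and $1\leq\ell\leq\hat{k}$. Its weight is $\tau_j-\tau_i$ if $i=1$ or $j=n$, and $2(\tau_j-\tau_i)$ otherwise.
\end{itemize}
A path is \emph{complete} if it starts at $(0,0,0)$ or $(0,0,1)$ and ends at a node with $j=n$.

\begin{corollary}\label{cor:algorithm}
The optimal value of \textup{(P)} equals $\tau_n-\tau_1$ plus the minimum weight of a complete path. An optimal schedule with properties a) and b) can be computed with $O(N\log N+\hat{k}N)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
To an edge that raises the first coordinate from $i-1$ to $j$, assign the band of all jobs with temperatures $\tau_i,\ldots,\tau_j$. In any band partition containing this band, the weight of the edge is the sum of $(w_g-1)|g|$ over the gaps inside the band. Note also that $\sum_g|g|=\tau_n-\tau_1$.

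A complete path of weight $W$ thus defines a band partition with $\sum_g w_g|g|=\tau_n-\tau_1+W$. Let each band lead with the current color at the tail of its edge. The sweep $S'$ satisfies a), b) and $T(S')\leq\tau_n-\tau_1+W$ by Lemma~\ref{lem:upper} and \eqref{eq:crossings}. Along a stay edge it processes only the current color, and along a switch edge it processes the old color before the new one. So $C(S')$ is at most the number of switch edges, which is at most $\hat{k}$.

Conversely, let $S$ be feasible. Reverse it if necessary and cut it as in Lemma~\ref{lem:lower}. Start at $(0,0,c)$, where $c$ is the color of the first job of $S$. Pass through each band by stay edges if all its jobs have the current color, and by one switch edge otherwise. From each band of the second kind, pick a job of the new color. These jobs, preceded by the first job of $S$, form a subsequence of $S$ with alternating colors. So at most $C(S)\leq\hat{k}$ switch edges are needed, and we obtain a complete path. Its weight is at most $\sum_g(w_g-1)|g|$, which is at most $T(S)-(\tau_n-\tau_1)$ by Lemma~\ref{lem:lower} and \eqref{eq:crossings}. This proves the first claim.

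For the second, sort the jobs and compute the distances $D(j,\ell,c)$ from the pair of start nodes in order of increasing $j$. For $j<n$ and $\ell\geq 1$, the best switch edge into $(j,\ell,c)$ with $i\geq 2$ yields the value
\[
2\tau_j+\min_{2\leq i\leq j}\bigl(D(i-1,\ell-1,1-c)-2\tau_i\bigr).
\]
This minimum can be updated in constant time as $j$ grows, and at most two other edges enter the node. Each of the $2(\hat{k}+1)$ nodes with $j=n$ has at most $n+1$ incoming edges, which we inspect directly. A shortest complete path is therefore found with $O((\hat{k}+1)n)$ operations, and its sweep is written down with $O(N)$ more.
\end{proof}

\section{Outlook}\label{sec:outlook}

We have derived the structure theorem from one cut-and-regroup step. Lemma~\ref{lem:lower} does not refer to colors, and grouping each band by color in order of first appearance never adds color changes, however many colors there are. The restriction to two colors matters only in Lemma~\ref{lem:upper}.

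With three colors, an inner band can still be processed with at most three crossings per gap, by going up through the first color, down through the second and up through the third. The middle block is then decreasing, contrary to a). This is what happens in the three-color counterexample of \cite[Section 5]{leib2025}, whose optimal schedule has $(2_2,2_0,1_0,1_1)$ as its second band. The complexity of the problem with more colors, raised in \cite{leib2025}, is not addressed here. It would be interesting to know whether finer crossing counts can settle it.

\section*{Glossary}

{\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lp{0.72\textwidth}@{}}
$P$, $N$ & the job set and its size\\
$t(p)$, $c(p)$ & temperature and color of the job $p$\\
$T$, $C$ & total temperature change and number of color changes\\
$\hat{k}$ & the bound on $C$\\
$\tmin$, $\tmax$ & lowest and highest temperature in a set of jobs\\
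$\up{X}$, $\down{X}$ & $X$ listed by increasing and by decreasing temperature\\
$\tau_1,\ldots,\tau_n$ & the distinct temperatures, in increasing order\\
$g$, $|g|$ & a gap and its length\\
$x_g(S)$ & the number of times $S$ crosses $g$\\
$Q_i$, $X_i$, $Y_i$ & a band, its jobs of the leading color, and its other jobs\\
$w_g$ & the number $1$, $2$ or $3$ that a band partition assigns to $g$
\end{tabular}}

\end{document}
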